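\documentclass[aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ee}{{\rm e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A global theory of the onset of partial synchronization in weakly coupled rotators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the long-time behaviour of globally coupled rotators near the onset of partial synchronization, in the Kuramoto--Daido equation that describes them at weak coupling. We assume that the first harmonic of the splay state is oscillatory and nearly marginal, and that the others are damped in a regular way, with no spectral gap. The transition is then always supercritical, and every initial density of finite entropy converges weakly either to the splay state or to the orbit of a unique partially synchronized wave. This holds for identical noiseless rotators, where the wave attracts generic initial densities. It also holds uniformly under weak noise, and under frequency disorder whose squared width is small compared with the noise. The assumptions are met by leaky integrate-and-fire neurons and by a family of real-analytic force fields. For $N$ identical noisy rotators, the stationary mean distance from the wave is $O(N^{-1/2})$. For the pulse-coupled networks themselves, with small coupling $g$, we prove a time-averaged form of the dichotomy with mean-square error $O(g+1/N)$.
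\end{abstract}
\maketitle

\section{Introduction}

A population of identical oscillators can sustain a collective rhythm that none of its members follows. This regime, partial synchronization (pS), was found by van Vreeswijk \cite{V96} in leaky integrate-and-fire (LIF) neurons, beyond the instability of the uniform or ``splay'' state \cite{AV93}. Mohanty and Politi \cite{MP} described it by a delay equation built on the finite-time Lyapunov exponent of a single unit, and asked for the general conditions under which it sets in. Their simulations indicated that the transition is supercritical, that it survives for continuous force fields and under noise, and that finite-size fluctuations decrease as $1/\sqrt N$. They left the treatment of noise and disorder open. Later, pS was found under nonlinear coupling \cite{RP07} and, by simulation and linear analysis, in the Kuramoto--Daido equation that governs weak coupling \cite{PR15,CPR16}.

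Two features make a nonlinear theory difficult. First, without noise the eigenvalues of the splay state approach the imaginary axis, exponentially fast for analytic force fields \cite{OTP14}. Local results on mean-field oscillators usually draw their damping from noise \cite{CD99,CTV21} or from a smooth distribution of frequencies \cite{C15,DFG18}. Second, the dynamics is not of gradient type. The global results known to us concern gradient models \cite{GPP12}, sinusoidal coupling \cite{WS94}, monotone instantaneous pulses \cite{MS13}, or relaxation to a steady state \cite{NN26}. They do not cover the regime of Ref.~\cite{V96}.

Here we prove that, at weak coupling and near onset, a condition on the linear spectrum of the splay state decides the dynamics from arbitrary initial densities of finite entropy. The starting point is the role given to the Lyapunov exponent in Ref.~\cite{MP}. Its average over the population is the rate at which the entropy $\int\rho\log\rho$ decreases, so it cannot stay positive. We show that its time average is positive in every persistent regime other than the splay state and pS. The inequality expressing this needs no spectral gap, and it also controls noise, disorder and finite size. Its proof uses ideas from the relative entropy method \cite{Y91} and a corrector of the kind familiar from hypocoercivity \cite{Vi09}.

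Section II states the general results and Sec.~III applies them to pulse-coupled rotators. Section IV constructs the waves, Sec.~V proves global convergence, and Sec.~VI treats finite ensembles.

\section{Modelling weakly coupled rotators}

Phases belong to $\mathbb R/2\pi\mathbb Z$. An integral without limits is the mean over this circle, and $f_k=\int f\ee^{-ikx}$. The natural frequencies $\omega$ have an arbitrary distribution on $[-\delta,\delta]$, and $\av{\cdot}$ is the average over $\omega$. The probability density $\rho_\omega$ of the rotators of frequency $\omega$ obeys
\begin{equation}\label{KD}
\partial_t\rho_\omega+\partial_x[(\omega+v)\rho_\omega]=D\,\partial_x^2\rho_\omega,\qquad v=\Gamma*\av\rho ,
\end{equation}
where $D\ge0$. In a rotating frame the real coupling function $\Gamma$ has zero mean. The splay state is $\rho=1$, and for $D=\delta=0$ its eigenvalues are $\gamma_k=-ik\Gamma_k$. We write
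\[
\Gamma_1=\Omega_0+i\beta,\qquad\text{so that}\qquad \gamma_1=\beta-i\Omega_0 .
\]

Fix $M\ge1$ and a positive, even, summable sequence $w_k$ with $w_0=w_1=1$ and $M^{-1}\le w_{k+1}/w_k\le M$. Both algebraic and exponential decay are allowed. We call $\Gamma$ \emph{admissible} if
\begin{equation}\label{adm}
|\Omega_0|\ge 1/M,\qquad |\gamma_k|\le Mw_k\quad(\text{all }k),\qquad \re\gamma_k\le-w_k/M\quad(|k|\ge2).
\end{equation}
Then $\Gamma\in C^1$, so Eq.~(\ref{KD}) is well posed for probability measures \cite{S91}. Unless stated otherwise, the positive constants $c,C,\eps$ and those in $O(\cdot)$ depend only on $M$ and $w$. Distances are measured by
\[
\|f\|^2=\sum_k w_k|f_k|^2,
\]
which metrizes weak convergence of probability measures.

The entropy, the Fisher information and the mean instantaneous Lyapunov exponent are
\[
S=\Big\langle\int\rho\log\rho\Big\rangle\ge0,\qquad I=\Big\langle\int\frac{\rho'^2}{\rho}\Big\rangle,\qquad
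\Lambda=\int v'\av\rho=-\sum_k\re\gamma_k\,|\av\rho_k|^2 .
\]
Solutions of finite initial entropy satisfy
\begin{equation}\label{ent}
S(t)+\int_0^t(\Lambda+DI)\,dt'\le S(0).
\end{equation}
For $D=0$ the term $DI$ is absent, and equality follows by changing variables along the characteristics. For $D>0$, integration by parts gives equality for smooth data and drift, and approximation and lower semicontinuity give (\ref{ent}).

Finally, set
\[
\kappa=\frac{|\re\gamma_2|\,\Omega_0^2}{|\Omega_0-\Gamma_2|^2}.
\]
By (\ref{adm}), $c\le\kappa\le C$.

\begin{theorem}\label{T1}
There is $\eps>0$ such that the following holds for all admissible $\Gamma$ and all $|\beta|,D,\delta\le\eps$. There is a threshold $\beta_c=D+O(\delta)$, independent of $\beta$. Put $\mu=\beta-\beta_c$.

(a) If $\mu>0$, Eq.~(\ref{KD}) has a positive analytic wave $\rho_\omega=P_\omega(x-\Omega t)$ with
\[
|\av P_1|^2=(1+O(\eps))\,\mu/\kappa .
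\]
It is partially synchronized: $\Omega=\Omega_0+O(\eps)$, while every rotator has mean velocity $O(\eps)$. Let $\mathcal C$ be the circle of translates of $\av P$, with $\mathcal C=\emptyset$ if $\mu\le0$, and let $d(\rho)=\dist(\av\rho,\{1\}\cup\mathcal C)$.

(b) Suppose that $\delta^2\le\eps D$, which includes the case $D=\delta=0$. Then every solution of finite initial entropy satisfies
\[
\av{\rho(t)}\to1\qquad\text{or}\qquad\dist(\av{\rho(t)},\mathcal C)\to0 .
\]
If $\mu>0$, the splay state is unstable and the wave is orbitally stable in relative entropy.

(c) If $D=\delta=0$ and $\mu>0$, the second alternative holds for a residual set of initial data in the space of positive continuous densities with the uniform norm.

(d) If $\mu>0$, then with no relation between $\delta$ and $D$, every solution of finite initial entropy satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^Td(\rho(t))^2dt\le C\delta^2/\mu^2 .
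\]
\end{theorem}

Orbital stability means that if $\av{\int\rho\log(\rho/P)}$ is small enough initially, then its infimum over translates of $P$ stays as small as we wish for all time. We show in Sec.~IV that the relation between $\delta$ and $D$ in (b) cannot simply be dropped.

For finitely many rotators, let $\rho^N$ be the empirical measure of the phases.

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, let $\delta=0$, $D>0$ and $\mu=\beta-D>0$. Under the stationary law of
\begin{equation}\label{SDE}
dx_i=\frac1N\sum_j\Gamma(x_i-x_j)\,dt+\sqrt{2D}\,dB_i ,
\end{equation}
with independent Brownian motions $B_i$, one has
\[
\mathbb E\dist(\rho^N,\mathcal C)\le C\,(\mu^{-1}+D^{-1/2})\,N^{-1/2}.
\]
\end{theorem}

\section{An example: LIF neurons and smooth force fields}

The networks of Refs.~\cite{V96,MP} are
\begin{equation}\label{net}
\dot\phi_i=F(\phi_i)+gE(t),\qquad E(t)=E_0(t)+\frac1N\sum_{0\le t_m<t}p(t-t_m),\qquad p(t)=\alpha^2t\ee^{-\alpha t}.
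\end{equation}
A rotator that reaches $\phi=1$ is reset to $0$, and the $t_m$ are the times of all these events. The transient is $E_0=(c_0+c_1t)\ee^{-\alpha t}$ with $c_0,c_1\ge0$. We take $g>0$ and $F$ positive and Lipschitz on $[0,1]$, and we scale time so that the free period is $2\pi$.

In the phase $\theta=\int_0^\phi d\phi'/F(\phi')$ the motion is $\dot\theta_i=1+gZ(\theta_i)E$, where $Z=1/F$. Averaging at small $g$ \cite{PR15} gives Eq.~(\ref{KD}) in the slow time $gt$, with the coupling function
\begin{equation}\label{GF}
\Gamma^F_k=\frac{\alpha^2Z_k}{2\pi(\alpha-ik)^2}\qquad(k\ne0).
\end{equation}
Up to a constant, $\Gamma^F(x)=\int Z(x+\cdot)\,\tilde p$, where $\tilde p(\theta)=\sum_{j\ge0}p(\theta+2\pi j)$ for $0\le\theta<2\pi$.

The LIF field $F=a+\lambda(1-\phi)$, with $a,\lambda>0$, has $Z\propto\ee^{\lambda\theta}$. For $0<\nu<1$, multiply its coefficients $Z_k$ by $\nu^{|k|}$. This is convolution with a Poisson kernel, so the result is positive, periodic and analytic. Normalize it to a function $Z^\nu$ with $\int_0^{2\pi}d\theta/Z^\nu=1$. The relations $\phi=\int_0^\theta d\theta'/Z^\nu$ and $F^\nu(\phi)=1/Z^\nu(\theta)$ define a positive, periodic, real-analytic force field. Let $F^1$ be the LIF field itself.

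\begin{corollary}
For every $\lambda>0$ and $0<\nu\le1$, the coupling function of $F^\nu$ satisfies the assumptions on $\Gamma$ in Theorem \ref{T1} when $\alpha$ is close to
\[
\alpha_c=\sqrt{1+\lambda^2}-\lambda .
\]
Moreover, $\beta$ has the sign of $\alpha-\alpha_c$, and $\Omega_0<0$.
\end{corollary}

\begin{proof}
Equation (\ref{GF}) gives $\Gamma_k=b\nu^{|k|}/[(\lambda-ik)(\alpha-ik)^2]$ with $b>0$. Hence
\[
\gamma_k=b\nu^{|k|}\,\frac{k^2(\alpha^2+2\alpha\lambda-k^2)+ik\,[2\alpha k^2+\lambda(k^2-\alpha^2)]}{(\lambda^2+k^2)(\alpha^2+k^2)^2}.
\]
Since $\alpha_c^2+2\alpha_c\lambda=1$ and $\alpha_c<1$, the signs are as stated and $\beta\to0$ as $\alpha\to\alpha_c$. Condition (\ref{adm}) holds uniformly near $\alpha_c$, with $w_k=\nu^{|k|-1}k^{-2}$ for $k\ne0$.
\end{proof}

For $\nu=1$ this is the linear threshold of Ref.~\cite{AV93}. The case $\nu<1$ shows that, in the weak coupling limit, pS needs no discontinuity of the force field or of any of its derivatives. Since $\Omega_0<0$, the wave lags behind the rotators. Thus the interspike interval is shorter than the collective period, as observed in Ref.~\cite{MP}.

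The next result concerns Eq.~(\ref{net}) itself, without averaging. Here $\rho^N$ is the empirical measure of the $\theta_i$.

\begin{theorem}\label{T3}
Let $\Gamma$ be admissible with $0<\beta\le\eps$, and define $d$ with $D=\delta=0$. Suppose that $\alpha$, $1/\alpha$, $\sup Z$ and the total variation of $Z$ are at most $Q$, and put $\xi=\|\Gamma^F-\Gamma\|_{C^1}$. There are $g_0,C>0$, depending only on $M,w,Q$, such that for $0<g\le g_0$ every solution of (\ref{net}) with distinct initial phases satisfies
\[
\limsup_{T\to\infty}\frac1T\int_0^Td(\rho^N(t))^2dt\le\frac C{\beta^2}\Big(g+\frac1N+\xi\Big).
\]
\end{theorem}

For the fields $F^\nu$ one takes $\xi=0$. The theorem also covers the continuous fields of Ref.~\cite{MP}, in which the LIF jump is replaced by a ramp. As the ramp steepens, $Z$ tends to the LIF response in $L^1$ with bounded variation, so $\xi\to0$.

\section{Perturbative analysis}

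Let $\mathcal A$ be the Banach algebra with norm $|b|_*=\sum_k(2M)^{|k|}|b_k|$. Since $w_{k+j}\le M^{|j|}w_k$, we have $\|bf\|\le\|f\|\sum_jM^{|j|/2}|b_j|$. Together with (\ref{adm}) and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{bil}
\Big|\int bf\Big|\le C|b|_*\|f\|,\qquad
\Big|\int bf\,(\Gamma*h)\Big|\le C|b|_*\|f\|\,\|h\|,\qquad
\sup|\Gamma*h|\le C\|h\|
\end{equation}
for finite measures $f,h$. The same bounds hold with $b'$ in place of $b$ on the left.

We first construct a wave of every small amplitude, at the price of changing $\beta$. Let $\Gamma^\sigma$ be $\Gamma$ with $\Gamma_{\pm1}$ replaced by $\Omega_0\pm i\sigma$.

\begin{lemma}\label{L1}
There is $r_1>0$ such that, for $D,\delta$ small and $A\in\mathbb C$ with $r=|A|\le r_1$, there are real numbers $\Omega(r),\sigma(r)$ and positive densities $P^A_\omega\in\mathcal A$ satisfying $\av{P^A}_1=A$ and
\begin{equation}\label{wave}
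[(\omega+u-\Omega)P^A_\omega]'=D\,(P^A_\omega)'',\qquad u=\Gamma^{\sigma(r)}*\av{P^A}.
\end{equation}
They are smooth in $A$ with uniform bounds, and $P^{A\ee^{i\theta}}(x)=P^A(x+\theta)$. Moreover,
\begin{equation}\label{sig}
\Omega=\Omega_0+O(\delta+r^2),\qquad\sigma(0)=D+O(\delta),\qquad\sigma'(r)=2r\,[\kappa+O(D+\delta+r^2)].
\end{equation}
Put $\ell_\omega=\log P^A_\omega$ and $\ell^\circ=\log\av{P^A}$, and let $\partial_\zeta$ be the derivative with respect to $A$ in the direction $\zeta$. In $\mathcal A$, both $\av{P^A}-1$ and $\ell^\circ$ equal $2\re(A\ee^{ix})+O(r^2)$, and
\begin{equation}\label{ell}
\partial_\zeta\ell^\circ=2\re(\zeta\ee^{ix})+O(r|\zeta|),\qquad
\ell_\omega-\ell^\circ=O(\delta r),\qquad\partial_\zeta(\ell_\omega-\ell^\circ)=O(\delta|\zeta|).
\end{equation}
\end{lemma}

\begin{proof}
Let $R_\omega$ remove the mean and multiply the $k$th harmonic by $(\Omega-\omega+iDk)^{-1}$. For $\Omega$ near $\Omega_0$ and $\omega$ near $0$, this operator on $\mathcal A$ is bounded and analytic in $\Omega-\omega$, uniformly in $D\ge0$. Equation (\ref{wave}) is equivalent to $P_\omega=1+R_\omega(uP_\omega)$. For small $u$ its solution is
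\begin{equation}\label{neu}
P_\omega=\sum_{j\ge0}(R_\omega u)^j1 .
\end{equation}
Take $A=r$ real and write $\av P=1+rq$, where $q=2\cos x+h$ and $h$ contains only harmonics $|k|\ge2$. With $U=\Gamma^\sigma*q$, self-consistency reads
\begin{equation}\label{self}
q-\sum_{j\ge1}r^{j-1}\av{(R_\omega U)^j1}=0 .
\end{equation}

For $r=\delta=0$ a solution is $(h,\Omega,\sigma)=(0,\Omega_0,D)$. There the linearization is block diagonal. On the first harmonic it is $(d\Omega-i\,d\sigma)/(\Omega_0+iD)$. On $h$ it is the multiplier $1-\Gamma_k/(\Omega_0+iDk)$, whose inverse is
\[
1+\frac{\Gamma_k}{\Omega_0+iDk-\Gamma_k}.
\]
This is bounded by $1+M^2$, because the imaginary part of the denominator has modulus at least $w_k/(M|k|)$, while $|\Gamma_k|\le Mw_k/|k|$. On a fixed complex neighbourhood, the left side of (\ref{self}) is analytic and bounded, and it differs by $O(|r|+\delta)$ from its form at $r=\delta=0$. The contraction principle gives a locally unique solution, analytic in $r$, with uniform bounds.

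By uniqueness, $h=0$ at $r=0$. The symmetry $x\to x+\pi$ shows that $\Omega$ and $\sigma$ are even in $r$. This proves the first two relations in (\ref{sig}). For $D=\delta=0$, the second and first harmonics of (\ref{wave}) give
\[
P_2=\frac{\Omega_0r^2}{\Omega_0-\Gamma_2}+O(r^3),\qquad
\Omega-\Omega_0-i\sigma=(\Omega_0+\Gamma_2)P_2+O(r^3).
\]
Taking imaginary parts and using $2\im\Gamma_2=\re\gamma_2$, we find $\sigma''(0)=2\kappa$. In general, the expansion of (\ref{self}) to order $r^2$ involves only the harmonics $|k|\le3$. On these, $R_\omega$ and its derivatives in $\Omega$ change by $O(D+\delta)$. This proves the last relation in (\ref{sig}).

For complex $A$, insert $\Omega(|A|)$ and $\sigma(|A|)$, which are smooth in $A$. Solve the harmonics $|k|\ge2$ of the average of (\ref{neu}), with the first harmonic fixed at $A$. The same inverse bound gives a unique small solution, smooth in $A$, and by uniqueness it is a translate of the previous one. The remaining estimates follow from $h=O(r)$, from (\ref{neu}), and from the smoothness of $R_\omega$ in $\omega$.
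\end{proof}

Set $\beta_c=\sigma(0)$. If $\mu>0$ and $\eps$ is small, (\ref{sig}) gives a unique $r_*\in(0,r_1)$ with $\sigma(r_*)=\beta$, and $r_*^2=(1+O(\eps))\mu/\kappa$. Then $P=P^{r_*}$ is a wave of Eq.~(\ref{KD}). The mean velocity of a rotator is $\int(\omega+u)P_\omega=O(\delta+r_*^2)$. This proves Theorem \ref{T1}(a).

The construction also shows that part (b) can fail without noise. Take $D=0$ and $\omega=\pm\delta$ with equal weights, where $\delta>0$ is small and fixed. At $r=0$, the first harmonic of (\ref{self}) gives $\sigma=0$ and $\Omega^2-\Omega_0\Omega-\delta^2=0$. This equation has a second root, near $-\delta^2/\Omega_0$. The root is simple and the higher multipliers are still $1-\Gamma_k/\Omega_0$, so a second branch of waves issues from it. Along this branch, as $r\to0$,
\[
\frac{\av P_2}{r^2}\to\frac{\Omega_0^2\av{(\Omega-\omega)^{-2}}}{1-\Gamma_2/\Omega_0},
\]
which has size $\delta^{-2}$, whereas the same ratio is $O(1)$ on $\mathcal C$. A noiseless wave has $\Lambda=0$, which forces $\sigma>0$ for small $r\neq0$. Hence for every sufficiently small $\beta>0$ there is a second wave, outside $\mathcal C$.

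\section{Global analysis}

Let $\rho_\omega$ now be arbitrary probability measures, and put
\[
A=\av\rho_1,\qquad r=|A|,\qquad s=\|\av\rho-1-2\re(A\ee^{ix})\| .
\]
A dot denotes the derivative along Eq.~(\ref{KD}). It is computed from $\frac d{dt}\int b\rho_\omega=\int[(\omega+v)b'+Db'']\rho_\omega$, so it makes sense for measures. For $r\le r_1$ we compare $\rho$ with the wave that has the same first harmonic:
\[
f_\omega=\rho_\omega-P^A_\omega,\qquad e=\|\av f\|,\qquad\tau=\Big\langle\int|f_\omega|\Big\rangle,\qquad m=\beta-\sigma(r),\qquad n=|m|r .
\]
The measure $\av f$ has no harmonics $0,\pm1$. The quantities $e,s,\tau$ are bounded, and $s=e+O(r^2)$. For a small constant $r_0$, fixed below, define
\[
\Delta^2=e^2+n^2\quad(r\le r_0),\qquad\Delta=1\quad(r>r_0).
\]
Let $\chi(r)\in[0,1]$ be smooth, equal to $1$ for $r\le r_0$ and to $0$ for $r\ge2r_0$, with $|\chi'|\le C/r_0$.

\begin{lemma}\label{L2}
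One can choose $r_0$ and $\eps$ so that, for $|\beta|,D,\delta\le\eps$, there is a bounded, rotation-invariant functional $V$ such that every state satisfies
\begin{equation}\label{key}
-\Lambda+\chi D\Big\langle\int(2\ell''+\ell'^2)\rho\Big\rangle+\dot V\le-c\Delta^2+C\chi\,\delta^2\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
Until the last step, the constants are independent of $r_0$.

\emph{Step 1: the amplitude equation.} Let $r\le2r_0\le r_1$ and $\zeta=\dot A+i\Omega(r)A$. The field differs from that of the wave by
\[
\tilde v=v-u=2\re(imA\ee^{ix})+\Gamma*\av f .
\]
Subtracting the first harmonics of (\ref{KD}) and (\ref{wave}) gives
\[
\zeta=-i\big[\av{\omega f}+u\av f+\tilde v\av\rho\big]_1 .
\]
The first two terms are $O(\delta\tau)$ and $O(re)$. The first part of $\tilde v$ contributes $mA-m\bar A\av\rho_2$, where $\av\rho_2=O(r^2+e)$. The second part has no first harmonic, so by (\ref{bil}) it contributes $O(e\|\av\rho-1\|)=O(re+e^2)$. Therefore
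\begin{equation}\label{zeta}
\zeta=mA+O(nr^2+re+e^2+\delta\tau).
\end{equation}

\emph{Step 2: the relative entropy.} Put $L=\av{\int\ell\rho}$, so that $S-L$ is the entropy relative to $P^A$, and define
\[
\mathcal H=-\Lambda+D\Big\langle\int(2\ell''+\ell'^2)\rho\Big\rangle-\dot L .
\]
Rotation covariance gives $\partial_{-i\Omega A}\ell=-\Omega\ell'$, so
\[
\dot L=\Big\langle\int[(\omega+v-\Omega)\ell'+D\ell''+\partial_\zeta\ell]\,\rho\Big\rangle .
\]
Dividing (\ref{wave}) by $P^A_\omega$ gives $u'+(\omega+u-\Omega)\ell'=D(\ell''+\ell'^2)$. Hence $\mathcal H=-\av{\int(\tilde v'+\tilde v\ell'+\partial_\zeta\ell)\rho}$. The expression in parentheses has zero integral against $P^A_\omega$, and we obtain the exact identity
\begin{equation}\label{exact}
\mathcal H=-\Big\langle\int(\tilde v'+\tilde v\ell'+\partial_\zeta\ell)\,f\Big\rangle .
\end{equation}

The first term equals $\sum_{|k|\ge2}\re\gamma_k|\av f_k|^2\le-e^2/M$. In the other two, write $\ell=\ell^\circ+(\ell-\ell^\circ)$ and use (\ref{bil}) and (\ref{ell}). The second term is $O(r(n+e)(e+\delta\tau))$. The third is $O(|\zeta|(re+\delta\tau))$, because $\av f$ has no first harmonic. With (\ref{zeta}),
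\begin{equation}\label{H}
\mathcal H\le-e^2/M+C(n+e+\delta\tau)(re+\delta\tau).
\end{equation}
This estimate does not require $f$ to be small or regular.

\emph{Step 3: the radial direction.} Let $\vartheta(r)\in[0,1]$ be smooth, equal to $0$ for $r\le r_0/2$ and to $1$ for $r\ge r_0$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(r)=r(\vartheta-m)$. Then $\dot\Phi=(\vartheta-m)\re(\bar A\zeta)$. For small $r_0$ and $\eps$, Eqs.~(\ref{zeta}) and (\ref{sig}) give
\[
-m\re(\bar A\zeta)\le-n^2/2+C(e^2+\delta^2\tau^2),\qquad
\re(\bar A\zeta)\le-cr^4+C(e^2+\eps).
\]
If $\eps$ is small compared with $r_0^4$, the term $C\eps$ is absorbed wherever $\vartheta\ne0$. Choose a small $\eta>0$, and then $r_0$ small in terms of $\eta$. By (\ref{H}) and Young's inequality,
\begin{equation}\label{inner}
\mathcal H+\eta\dot\Phi\le-c\,(e^2+n^2+\vartheta r^4)+C\delta^2\tau^2\qquad(r\le2r_0).
\end{equation}

\emph{Step 4: large amplitudes.} Here we use the fact that the first harmonic feeds the second, which is damped. Put $B=\av\rho_2=O(s)$. For every state, (\ref{KD}) and (\ref{bil}) give
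\begin{equation}\label{AB}
\dot A=-i\Omega_0A+O(\eps+rs+s^2),\qquad\dot B=-2i\Omega_0A^2+O(\eps+s).
\end{equation}
The function $K=\Omega_0\im(B\bar A^2)$ thus satisfies
\[
\dot K=-2\Omega_0^2r^4+O(\eps+r^2s+s^2)\le-\Omega_0^2r^4+C(\eps+s^2).
\]
Also $-\Lambda\le2\eps-s^2/M$. If $\eta$ was chosen small enough, every state therefore satisfies
\begin{equation}\label{outer}
-\Lambda+\eta\dot K\le-c\,(r^4+s^2)+C\eps .
\end{equation}

\emph{Step 5: matching.} Define
\begin{equation}\label{V}
V=\chi\,(r^2-L)+(1-\chi)\,\eta K+\Psi(r),\qquad\Psi'=\chi\,(\eta\Phi'-2r),\quad\Psi(0)=0 .
\end{equation}
The left side of (\ref{key}) is then exactly
\begin{equation}\label{match}
\chi\,(\mathcal H+\eta\dot\Phi)+(1-\chi)(-\Lambda+\eta\dot K)+\dot\chi\,(r^2-L-\eta K).
\end{equation}
The last term vanishes unless $r_0\le r\le2r_0$. In that range, (\ref{AB}) gives $\dot\chi=O((\eps+r_0s+s^2)/r_0)$. Expanding the logarithm gives $\int\ell^\circ=-r^2+O(r^3)$, so
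\[
L=\int\ell^\circ+\int\ell^\circ(\av\rho-1)+O(\delta)=r^2+O(r^3+r^2s+\eps).
\]
Since $K=O(r^2s)$ and $s$ is bounded, the last term in (\ref{match}) is at most $Cr_0(r^4+s^2)+C\eps/r_0$.

By (\ref{inner}) and (\ref{outer}), the first two terms add up to at most $-c(r^4+s^2)+C\eps$ for all $r\ge r_0$. Fix $r_0$ small, and then $\eps$ small compared with $r_0^5$. Then (\ref{match}) is at most $-cr_0^4$ for $r\ge r_0$. For $r\le r_0$, (\ref{key}) follows from (\ref{inner}).
\end{proof}

The quantity $\Delta$ controls the distance $d$. Let $r\le r_0$. If $\mu>0$, Eq.~(\ref{sig}) gives $n\ge cr|r^2-r_*^2|\ge c\mu\min(r,|r-r_*|)$. If $\mu\le0$, it gives $n\ge cr^3$. Since $P^A$ is Lipschitz in $A$ and $d$ is bounded, every state satisfies
\begin{equation}\label{dD}
d\le C\Delta/\mu\quad(\mu>0),\qquad d^3\le C\Delta\quad(\mu\le0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}(b) and (d)]
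Let $W=S+V$, which is bounded below. The relative Fisher information is
\[
I_A=\Big\langle\int\rho\,\big[(\log\rho)'-\ell'\big]^2\Big\rangle=I+\Big\langle\int(2\ell''+\ell'^2)\rho\Big\rangle .
\]
Combining (\ref{ent}), the bound $I\ge\chi I$, and (\ref{key}), we get
\begin{equation}\label{W}
W(T)+\int_0^T\big[c\Delta^2+\chi\,(DI_A-C\delta^2\tau^2)\big]\,dt\le W(0).
\end{equation}
With $\tau\le2$ and (\ref{dD}), this proves (d).

The ratio $\rho_\omega/P^A_\omega$ takes the value $1$, so its deviation from $1$ is bounded by its total variation. The Cauchy--Schwarz inequality then gives $\tau^2\le CI_A$. If $\delta^2\le\eps D$ with $\eps$ small, the term containing $\chi$ in (\ref{W}) is therefore nonnegative. Hence $W(T)\le W(0)$ and $\int_0^\infty\Delta^2dt<\infty$.

Each $\av\rho_k$ is bounded by $1$ and is Lipschitz in time, so $\av\rho$ is uniformly continuous in time for $\|\cdot\|$. By (\ref{dD}), $d\to0$. The dichotomy follows because $1$ and $\mathcal C$ are a positive distance apart.

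Now let $\mu>0$. For $r\le r_0$ we have $W=(S-L)+\eta\Phi(r)$, with $S-L\ge0$. The function $\Phi$ decreases strictly on $[0,r_*]$ and increases strictly on $[r_*,r_0]$, and $\Phi(r_0)>0$. If the initial entropy relative to $P$ is small, Pinsker's inequality makes $|A-r_*|$ small, and hence also $W-\eta\Phi(r_*)$. Since $W(t)\le W(0)$ and $r(t)$ is continuous, both $|r-r_*|$ and $S-L$ remain small. This is orbital stability.

Finally, the initial state $P^A$ with arbitrarily small $A\ne0$ has $W<0$. Its amplitude can neither reach $r_0$ nor approach $0$, so it converges to $\mathcal C$. Thus the splay state is unstable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(c)]
Since $D=0$ and $\Gamma\in C^1$, the evolution is a group of homeomorphisms of the Baire space of positive continuous densities. Fix a small $b>0$. The data attracted by the splay state lie in the union of the closed sets
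\[
\mathcal F_j=\{\rho(0):\ \|\rho(t)-1\|\le b/10\ \text{ for all }t\ge j\},\qquad j=0,1,\dots
\]
These are images of $\mathcal F_0$ under the evolution, so it suffices to show that $\mathcal F_0$ has empty interior.

Let $X(t)$ be the phase of a random rotator of a solution starting in $\mathcal F_0$. Let $X+Y$ be the corresponding phase in the solution with $Y(0)=s_0\cos X(0)$, where $s_0>0$ is arbitrarily small. Put $y^2=\mathbb EY^2$ and $a_k=\mathbb E[Y\ee^{-ikX}]$. With hats denoting an independent copy,
\[
\dot Y=\hat{\mathbb E}[G\,(Y-\hat Y)],\qquad G=\int_0^1\Gamma'\big(X-\hat X+\theta(Y-\hat Y)\big)\,d\theta .
\]
Below, $o(1)$ tends to zero with $b$, uniformly in time while $y\le b$. The laws of $X+\theta Y$ are weakly close to uniform, so $\hat{\mathbb E}G=o(1)$ uniformly. Also $G-\Gamma'(X-\hat X)=o(1)$ in $L^2$. Thus $\dot Y=\sum_k\gamma_ka_k\ee^{ikX}+o(1)y$ in $L^2$. Using $\sup|v|=o(1)$ and $\sum|\gamma_k|<\infty$, we obtain
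\[
\dot a_1=\gamma_1a_1+o(1)y,\qquad\frac{d}{dt}y^2\le4\mu|a_1|^2+o(1)y^2 .
\]
Initially $y^2=(2+o(1))|a_1|^2$. For small $b$, the cone $y<2|a_1|$ is invariant and $|a_1|$ grows exponentially in it. So $y$ reaches $b$. At that time the first harmonics of the two solutions differ by at least $|a_1|-y^2/2>b/5$. The perturbed datum is therefore not in $\mathcal F_0$.
\end{proof}

\section{Finite ensembles}

In this section $\delta=0$. Lemma \ref{L2} applies to empirical measures. By (\ref{V}), $V(\rho^N)$ is a smooth function of the phases, with
\begin{equation}\label{dV}
|\partial_iV|+|\partial_i^2V|\le C/N,\qquad|\partial_i\partial_jV|\le C/N^2\quad(i\ne j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{T2}]
The diffusion (\ref{SDE}) has a unique stationary density $\varrho$, which is positive and $C^1$. Its drift has divergence $N\Lambda-\Gamma'(0)$. Testing the stationary equation against $\log\varrho$ gives
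\[
N\,\mathbb E\Lambda-\Gamma'(0)+D\,\mathbb E|\nabla\log\varrho|^2=0 .
\]
For any vector field $\varphi$, completing the square gives $\mathbb E|\nabla\log\varrho|^2\ge-\mathbb E(2\operatorname{div}\varphi+|\varphi|^2)$. Take $\varphi_i=\chi\ell'(x_i)$, for which $\operatorname{div}\varphi=\chi\sum_i\ell''(x_i)+O(1)$. Since $\chi^2\le\chi$,
\[
\mathbb E\Big[-\Lambda+\chi D\int(2\ell''+\ell'^2)\rho^N\Big]\ge-C/N .
\]
The generator $\mathcal G$ of (\ref{SDE}) satisfies $\mathcal GV=\dot V+O(D/N)$, and $\mathbb E\,\mathcal GV=0$. Lemma \ref{L2} now gives
\begin{equation}\label{EN}
\mathbb E\Delta^2\le C/N .
\end{equation}

It remains to bound the probability of being near the splay state. Let $y=r^2$. Then $\mathcal Gy=2\re(\bar A\zeta)+2D/N$ and $|\nabla y|^2\le4y/N$. For $y\le r_*^2/2$ we have $m\ge c\mu$, so by (\ref{zeta}) there is a constant $c_*>0$ with
\[
\re(\bar A\zeta)\ge c_*\mu y-Ce^2(y/\mu+\sqrt y).
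\]
Let $\psi(y)\in[0,1]$ be smooth, equal to $1$ for $y\le r_*^2/4$ and to $0$ for $y\ge r_*^2/2$, with $|\psi'|\le C/\mu$. Put $y_0=4D/(c_*\mu N)$, and choose $h$ with $h'(y)=\psi(y)/(y+y_0)$. From $\mathcal Gh=h'\mathcal Gy+Dh''|\nabla y|^2$ we get
\[
\mathcal Gh\ge\psi\left[\frac{2c_*\mu y+2D/N-4Dy/(Ny_0)}{y+y_0}-Ce^2\big(\mu^{-1}+y_0^{-1/2}\big)\right]-\frac{CD}{\mu N}.
\]
The fraction in brackets is at least $c_*\mu/2$. Taking expectations and using (\ref{EN}),
\[
\mathbb P(r\le r_*/2)\le\frac C{\mu^2N}+\frac C{\sqrt{\mu DN}} .
\]
For $r\ge r_*/2$, the argument for (\ref{dD}) gives $\dist(\rho^N,\mathcal C)\le C\Delta/\mu$. For $r\le r_*/2$, this distance is at most $\Delta+C\sqrt\mu$. The theorem follows from (\ref{EN}) and $\min(1,1/(\mu^2N))\le1/(\mu\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Constants may now depend on $Q$. In a unit time interval each rotator fires at most $C(1+g\sup E)$ times, the supremum being over that interval. For small $g$, this shows first that $E$ is bounded, and then that $\limsup E\le C$. At large times, therefore, $\dot\theta_i=1+O(g)$. The recent spikes of a rotator with phase $\theta_i\in[0,2\pi)$ then have ages $(\theta_i+2\pi j)(1+O(g))$, $j=0,1,\dots$, while the contribution of the initial transient decays. Consequently, for all large $t$,
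\begin{equation}\label{E}
E=\frac1N\sum_j\tilde p(\theta_j)+O(g),\qquad\dot E=\frac1N\sum_j\tilde p'(\theta_j)+O(g).
\end{equation}

The function $\tilde p$ is Lipschitz on the circle because $p(0)=0$, and $Z$ and $\tilde p'$ have bounded variation. When a product of these functions is integrated over $[t,t+2\pi]$, we may thus replace $\theta_i(t+t')$ by $\theta_i(t)+t'$, with an error $O(g)$. Up to a shift common to all rotators,
\[
\theta_i(t+2\pi)-\theta_i(t)=2\pi g\,(\Gamma^F*\rho^N)(\theta_i)+O(g^2).
\]
By (\ref{dV}) and rotation invariance,
\begin{equation}\label{Vstep}
V(t+2\pi)-V(t)=2\pi g\,[\dot V+O(g+\xi)].
\end{equation}
Here $\dot V$ is still the derivative along Eq.~(\ref{KD}), evaluated at $\rho^N(t)$.

To define an entropy we follow Ref.~\cite{MP} and measure the separation of neighbours in units of time. Order the lifted phases, put $\theta_{N+1}=\theta_1+2\pi$, and set
\[
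J_i=\int_{\theta_i}^{\theta_{i+1}}\frac{d\theta}{1+gZ(\theta)E(t)}\in(0,2\pi],\qquad S_N=-\frac1N\sum_i\log J_i\ge-\log2\pi .
\]
The contributions of the two endpoints to $\dot J_i$ cancel, even if $Z$ is discontinuous. Thus, for almost every large $t$,
\[
\dot J_i=-g\dot E\int_{\theta_i}^{\theta_{i+1}}\frac{Z\,d\theta}{(1+gZE)^2}=-g\dot E\,J_i\,[Z(\theta_i)+O(g+o_i)],
\]
where $o_i$ is the oscillation of $Z$ on the $i$th gap. The first equality holds from time $0$ and keeps $S_N$ finite. Since $\sum_io_i\le C$, Eq.~(\ref{E}) gives
\[
\dot S_N=\frac g{N^2}\sum_{i,j}Z(\theta_i)\,\tilde p'(\theta_j)+O(g^2+g/N).
\]
The mean of $Z(\theta_i+\cdot)\,\tilde p'(\theta_j+\cdot)$ is $-(\Gamma^F)'(\theta_i-\theta_j)$. Hence
\[
S_N(t+2\pi)-S_N(t)=2\pi g\,[-\Lambda+O(g+1/N+\xi)].
\]
Add (\ref{Vstep}) and apply Lemma \ref{L2} with $D=0$. Over $[t,t+2\pi]$, the increment of $S_N+V$ is at most
\[
2\pi g\,[-c\Delta(t)^2+C(g+1/N+\xi)].
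\]
Since $S_N+V$ is bounded below, integration over $t$ and (\ref{dD}) complete the proof.
\end{proof}

\section{Conclusions and perspectives}

At weak coupling, condition (\ref{adm}) is a general sufficient condition for the onset of pS, of the kind sought in Ref.~\cite{MP}. It involves only the eigenvalues of the splay state, yet it fixes the direction of the bifurcation and, for identical rotators, the possible limits of all densities of finite entropy.

Lemma \ref{L2} also explains why pS prevails over cluster states. For $D=\delta=0$ it bounds the long-time average of $\Lambda$ from below by that of $c\Delta^2$, along any measure-valued solution. Every regime that stays away from the splay state and from $\mathcal C$ thus has a positive mean exponent, and its clusters are on average unstable to splitting.

All our results require $\beta$ to be small, and convergence is proved for the averaged equation. For the networks (\ref{net}), Theorem \ref{T3} limits the time spent away from the two states but does not divide the remaining time between them. Coupling functions with finitely many harmonics, such as that of Ref.~\cite{CPR16}, are not admissible, because their higher modes are undamped at the splay state. The identity (\ref{exact}) holds along any smooth family of positive waves, so it may also be useful for those models and for pS far from onset.

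\end{document}
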